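# PAC-learnability of Random Sparse Probabilistic Context-Free Grammars over a Fixed Alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that typical sparse probabilistic context-free grammars can be learned from unparsed strings in polynomial time, even though the alphabet stays fixed as the number $n$ of nonterminals grows. Each nonterminal has $d$ binary rules with uniformly random right-hand sides, and a random distribution over letters. The size of the alphabet is a large enough constant depending on $d$. The remaining probabilities are arbitrary, subject to a constant lower bound and a bound on expected lengths, and all probabilities lie on a sufficiently fine grid of inverse polynomial spacing.

For each $\eta>0$, and all but a fraction $\eta+o(1)$ of these grammars, a merging algorithm produces a list that contains the target exactly. It then selects a grammar within any prescribed Kullback-Leibler divergence of the target. The degree of the polynomial depends on $\eta$. For almost all of the grammars whose rule graph has no short cycle, the algorithm returns the target itself.

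**Keywords:** Grammatical inference, PAC-learnability, context-free grammars, average-case analysis.

## 1. Introduction

Clark and Thollard (2004), extending Ron et al. (1998), proved that state merging learns distinguishable probabilistic deterministic automata from positive data. Their learner grows the automaton outward from the initial state, estimates what each new state generates, and merges it with an old state when the two agree. Determinism is essential to this, since it tells the learner which part of a string came from which state.

For natural language one would like such a result for probabilistic context-free grammars (PCFGs), whose learnability has been studied since Horning (1969). The obstacle is ambiguity. A string reveals neither its constituents nor their labels, so no part of the sample can be assigned to a given nonterminal.

We show that a grammar can nevertheless be grown outward from its start symbol, provided that it is sparse and typical. In the grammars we consider, every nonterminal can emit every letter, and every bracketing of every string has positive probability. The alphabet has constant size, so letters cannot serve as names for nonterminals. Even so, the frequencies of the strings of length $O(\log n)$ let us compute in polynomial time a list containing the exact grammar. In the absence of short cycles the list has a single member.

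### 1.1 Learning Paradigm

The learner sees independent strings drawn from the target distribution $P$, with no brackets, labels or queries. As in Clark and Thollard (2004), it is given a bound $L$ on the expected length of the string generated by any nonterminal. With probability $1-\delta$ it must output a PCFG $H$ with $D_{KL}(P\|H)\le\varepsilon$. Running time is measured against the total length of the sample. We also ask for the rules themselves, up to a renaming of the nonterminals, since these determine the distribution of labelled parse trees.

Our result concerns the average case: the rule structure and the letter distributions are random. Probabilities are multiples of $1/M$, where $M$ is at least a certain power of $n$, and our bounds are polynomial in $M$.

### 1.2 Negative Results

Some restriction on the target is needed. Kearns et al. (1994) encode noisy parity in probabilistic automata, and so in PCFGs. Hsu et al. (2012) give numerical evidence that the parameters of dense PCFGs cannot be identified from strings at all.

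A milder failure of identifiability occurs in sparse grammars. Appendix A shows that one short cycle in the rule graph can make two different grammars generate the same distribution. This is why our general statement involves a list.

### 1.3 Positive Results

Published guarantees for PCFGs limit either the ambiguity or the amount of hidden structure. Clark (2006) PAC-learns a class of unambiguous grammars. Cohen et al. (2014) learn latent annotations when the trees are observed. Hsu et al. (2012) handle hidden trees when the two children of a node are drawn independently from the same distribution and there are at least as many letters as nonterminals. Bailly et al. (2013) reduce learning to a matrix completion problem, which they relax. Clark and Fijalkow (2020) give consistent estimators when each nonterminal has a word of its own and ambiguity is restricted. Parley et al. (2026) study random layered grammars with observed root labels, and test their predictions of sample complexity by experiment.

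For finite-state models, random sparse structure is known to help. See Trakhtenbrot and Barzdin (1973), Freund et al. (1997) and Cheng (2026) for automata, and Sharan et al. (2017) for hidden Markov models with more states than letters. We know of no earlier polynomial-time guarantee of this kind for random recursive context-free grammars over a fixed alphabet.

We borrow several ideas. Separating the contributions of different trees by a linear system is the unmixing of Hsu et al. (2012). Our rescaling of the rules is a variant of the bottom-up parameterization of Clark and Fijalkow (2020). Exact identification of rational probabilities appears in de la Higuera and Thollard (2000). Bounding a random product tensor away from a subspace, one factor at a time, follows Bhaskara et al. (2014) and Anari et al. (2018). The main new ingredient is a linear test that isolates one nonterminal from exponentially many competing derivations, although these share much of its context.

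Section 2 fixes notation and Section 3 gives the algorithm. Section 4 states the main theorem and shows that the algorithm is correct for distinguishable grammars. Section 5 shows that random grammars are distinguishable, and Section 6 completes the proof.

## 2. Preliminaries

### 2.1 Languages

Let $\Sigma$ be an alphabet of size $m$. For $F:\Sigma^+\to\mathbb R$ we write $F^\ell$ for the restriction of $F$ to $\Sigma^\ell$, regarded as a tensor in $(\mathbb R^m)^{\otimes\ell}$. Concatenation then corresponds to the tensor product. Norms are Euclidean unless otherwise stated, and $X^+$ is the pseudo-inverse of a matrix $X$.

### 2.2 PCFG

**Definition 1 (Sparse grammar)** *A grammar of degree $d$ has a set of $n$ nonterminals, one of which is the start symbol $S$. Each nonterminal $A$ has*

- *$d$ binary rules $A\to B_iC_i$, with probabilities $p_{A,i}$, and*
- *a rule $A\to\sigma$ for each letter $\sigma$, with probability $q_A\,o_A(\sigma)$.*

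*Here $q_A=1-\sum_ip_{A,i}$, and $o_A$ is a distribution on $\Sigma$, called the* lexical vector *of $A$. The grammar has* precision $M$ *if all the numbers $p_{A,i}$, $q_A$ and $o_A(\sigma)$ are positive multiples of $1/M$.*

Let $P_A$ be the distribution of the string generated by $A$, and let $P=P_S$. Put

$$F_A=P_A/q_A,\qquad \theta_{A,i}=p_{A,i}\,q_{B_i}q_{C_i}/q_A .$$

Then

$$F_A^1=o_A,\qquad F_A^\ell=\sum_{i=1}^d\theta_{A,i}\sum_{j=1}^{\ell-1}F_{B_i}^j\otimes F_{C_i}^{\ell-j}\quad(\ell\ge2).\tag{1}$$

The *rule graph* is a directed multigraph on the nonterminals. Each binary rule $A\to BC$ contributes an edge from $A$ to $B$ and an edge from $A$ to $C$. We call these two edges *partners*. Paths are sequences of edges, and may be empty or revisit a vertex.

The *level* $V_t$ is the set of nonterminals at distance $t$ from $S$. The *depth* is the largest $t$ with $V_t\neq\emptyset$. Recovering a grammar always means recovering the part reachable from $S$, up to renaming.

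A *spine* $\pi$ is a shortest path from $S$. We write its vertices as $S=A_0,\dots,A_t$. The partner of its $i$th edge leads to the $i$th *sibling* $\alpha_i$, which is either a left or a right sibling.

Suppose that each sibling yields one letter and $A_t$ yields three. The resulting string has $t$ *context positions* and a *hole* of three consecutive positions. As $i$ increases, the left siblings fill the string from its left end and the right siblings fill it from its right end.

For a tensor $X$ of order three, let $\pi[X]$ be the tensor of order $t+3$ that has $o_{\alpha_i}$ at the position of $\alpha_i$ and $X$ in the hole. Let $\theta(\pi)$ be the product of the weights of the rules on $\pi$, and define

$$\mathrm{Out}_A[X]=\sum_{\text{spines }\pi\text{ ending at }A}\theta(\pi)\,\pi[X].$$

### 2.3 Random Grammars

**Definition 2 (Random grammar)** *Fix $d$, $m$, $\beta\ge1$ and $p_{\min}>0$. A random grammar of precision $M$ is produced as follows.*

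1. *The $2dn$ children in the binary rules are chosen independently and uniformly.*
2. *Independently of the rules and of each other, points $\tilde o_A$ are drawn from the probability simplex. Each has density at most $\beta$ relative to the uniform distribution. The vector $o_A$ is a nearest distribution to $\tilde o_A$ whose entries are positive multiples of $1/M$, with ties broken in a fixed way.*
3. *An adversary who sees all this chooses the $p_{A,i}$ and $q_A$. They must be multiples of $1/M$ and at least $p_{\min}$, and all expected lengths must be at most $L$.*

For $M>m^2$ we have $\|o_A-\tilde o_A\|\le 2m/M$. From now on, constants may depend on $d,m,\beta$ and $p_{\min}$, and $o(1)$ refers to $n\to\infty$.

### 2.4 Distinguishability

The next definition uses a constant $g\ge3$ that depends only on $d$. It is fixed in Equation 6.

**Definition 3** *A nonterminal is* tangled *if two different paths from it, each of length at most $g+2$, end at the same nonterminal. A nonterminal is* exceptional *if it can be reached from a tangled one in at most $g$ steps, and* ordinary *otherwise.*

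If the rule graph has no undirected cycle of length at most $2g+4$, then every nonterminal is ordinary.

Let $\pi$ be a spine to an ordinary $A\in V_t$, and put $t'=\min(2,t)$. The *neighbours* of $\pi$ are the ends of the paths of length at most $t'+1$ from $A_{t-t'}$, other than the children of $A$. Let $\mathcal N_\pi$ be the span of their lexical vectors, and let $\Pi$ be the orthogonal projection onto $\mathcal N_\pi^\perp$. The *view* of a tensor of order three is the pair

$$\mathrm{view}_\pi(X)=\big((I\otimes\Pi\otimes I)X,\ (\Pi\otimes I\otimes\Pi)X\big).$$

Its norm is the larger of the two norms. The view vanishes on

$$\mathcal N_\pi\otimes\mathcal N_\pi\otimes\mathbb R^m+\mathbb R^m\otimes\mathcal N_\pi\otimes\mathcal N_\pi .\tag{2}$$

Let $\mathcal B_A$ and $\mathcal C_A$ be the spans of the lexical vectors of the left and right children of $A$. By Equation 1, $F_A^3$ lies in

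$$\mathcal S_A=\mathbb R^m\otimes\mathbb R^m\otimes\mathcal C_A+\mathcal B_A\otimes\mathbb R^m\otimes\mathbb R^m .$$

**Definition 4 (Distinguishability)** *For $0<\mu\le1$, a grammar is $\mu$-distinguishable if both of the following hold.*

1. *The lexical vectors of any $2(2d)^4$ or fewer nonterminals are linearly independent.*
2. *For every spine $\pi$ to an ordinary $A\in V_t$, and every choice of tensors $X_B\in\mathcal S_B$ for the ordinary $B\in V_t$,*

$$\Big\|\sum_B\mathrm{Out}_B[X_B]\Big\|\ \ge\ \mu\,\|\mathrm{view}_\pi(X_A)\| .$$

The second condition cannot be asked of $X_A$ itself. Material lying between two siblings can be credited to either one, and the view discards this ambiguity.

## 3. Algorithm

Algorithm LearnPCFG is given $\Sigma,n,d,M,L,\varepsilon$ and $\delta$. It is also given a bound $D$ on the depth, a lower bound $\mu$ on the distinguishability, and a bound $k$ on the number of exceptional nonterminals. It draws

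$$N=\big\lceil16\,\mu^{-2}M^{8m+20}\,(1+\ln(2/\delta))\big\rceil\tag{3}$$

strings and forms their empirical distribution $\hat P$.

**Definition 5 (Local model)** *Take a formal nonterminal with $2d$ children and $4d^2$ grandchildren. A* local model *assigns values of precision $M$ to the following: the binary rule probabilities of the nonterminal and its children, the numbers $q$ of all three generations, and the lexical vectors of the children and grandchildren.*

*The model is* free *over a subspace $\mathcal N$ if these $2d+4d^2$ vectors are linearly independent modulo $\mathcal N$.*

There are $M^{O(1)}$ local models. In a given model, let the $i$th rule of the top nonterminal have weight $\theta_i$. Let its left and right children have lexical vectors $u_i$ and $v_i$, and let $Y_i$ and $Z_i$ be their matrices $F^2$, as given by Equation 1. The model predicts the tensors

$$X^2=\sum_i\theta_i\,u_i\otimes v_i,\qquad X^3=\sum_i\theta_i\,(Y_i\otimes v_i+u_i\otimes Z_i).\tag{4}$$

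The algorithm builds a hypothesis one level at a time. At the start of stage $t$ it holds the weighted rules of the levels before $t$, and the tensors $F^1$ and $F^2$ of the levels up to $t$. To begin, it rounds $\hat P^1$ and $\hat P^2$ to multiples of $M^{-5}$ and reads off $q_S$, $F^1_S$ and $F^2_S$. Stage $t$ has five steps.

1. **Marking.** Mark some nodes of level $t$ and guess a local model for each. At most $k$ nodes may be marked over all stages. Each combination of guesses is pursued in a separate *run*.

2. **Subtracting.** Use Equation 1 to compute $F_S^{t+3}$ as if each node of level $t$ generated only its $F^1$ and $F^2$. Call the result $K_t$, and set
$$\hat R=\hat P^{t+3}/q_S-K_t-\sum_{A\text{ marked}}\mathrm{Out}_A[X_A^3],$$
where $X_A^3$ is the prediction of the model guessed for $A$.

3. **Unmixing.** Choose tensors $X_A\in\mathcal S_A$ for the unmarked nodes so as to minimize $\|\hat R-\sum_A\mathrm{Out}_A[X_A]\|$.

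4. **Decoding.** For each unmarked node $A$, take any spine $\pi$ to $A$. Consider the local models that are free over $\mathcal N_\pi$ and have $X^2=F_A^2$. Choose one that minimizes $\|\mathrm{view}_\pi(X^3-X_A)\|$.

5. **Merging.** Give each node of level $t$ the $d$ weighted rules of its local model. Merge a child with an existing node if their lexical vectors are equal. Otherwise make it a new node of level $t+1$, and record its $Y_i$ or $Z_i$ as its $F^2$.

In Steps 3 and 4, the spaces $\mathcal B_B$ and $\mathcal C_B$ of a node $B$ are computed as the column and row spaces of $F_B^2$. This gives $\mathcal S_A$. It also gives the part of $\mathcal N_\pi$ that comes from paths of length $t'+1$.

A run ends when a stage creates no new node. It is abandoned if it exceeds depth $D$, creates more than $n$ nodes, or meets a step that cannot be carried out.

**Estimating Probabilities.** For each node of a completed run, sum the entries of $F_A^1,\dots,F_A^{\lceil4LM\rceil}$, using the scalar form of Equation 1. Let $q_A$ be the reciprocal of this sum, rounded to a multiple of $1/M$. Put $p_{A,i}=\theta_{A,i}q_A/(q_{B_i}q_{C_i})$. Add the result to a list if it is a grammar of precision $M$ whose expected lengths are at most $L$.

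**Selecting a Hypothesis.** Estimate the cross-entropy of each listed grammar on fresh strings, as described in Section 6.2. Output the grammar with the smallest estimate.

## 4. Analysis of the Algorithm

**Theorem 6** *For every $d\ge1$ there are $m_0$ and $\kappa$ with the following property. For all $m\ge m_0$, $\beta\ge1$ and $p_{\min}>0$ there is a constant $c$ such that the statements below hold whenever $M\ge n^c$.*

*Let $G$ be a random grammar as in Definition 2, and let $k(G)$ be its number of exceptional nonterminals. Run LearnPCFG with $D=\lceil\kappa\ln n\rceil$, $\mu=M^{-c}$ and any $k\ge k(G)$.*

*With probability $1-o(1)$ over the rule graph and the lexical vectors, for every choice of the adversary, the following hold with probability at least $1-\delta$ over the sample.*

1. *The list contains $G$. If $k=0$, the output is $G$.*
2. *The output $H$ satisfies $D_{KL}(P\|H)\le\varepsilon$.*

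*The algorithm uses $(k+1)\cdot\mathrm{poly}(M,L,1/\varepsilon,\log(1/\delta))$ strings. Its running time is $M^{O(k+1)}$ times a polynomial in $L$ and the total length of these strings.*

*Moreover, $\mathbb E\,k(G)=O(1)$, and $\Pr[k(G)=0]$ is bounded away from zero as $n\to\infty$.*

By Markov's inequality, a constant $k=O(1/\eta)$ is large enough with probability $1-\eta$. This gives the following.

**Corollary 7** *In the setting of Theorem 6, let $M\ge n^c$ be polynomial in $n$. For each $\eta>0$, all but a fraction $\eta+o(1)$ of random grammars are KL-PAC-learned in polynomial time, with a degree that depends on $\eta$. Of those with no tangled nonterminal, all but a fraction $o(1)$ are recovered exactly in polynomial time.*

The proof has four parts.

- We show that the strings of length $t+3$ depend linearly on what is still unknown at stage $t$.
- We show that $F_A^2$ and the view of $F_A^3$ determine the rules of $A$. Decoding is exact, so errors do not pass from one stage to the next.
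- We show that random grammars are distinguishable.
- We bound the sampling error and the running time.

| Symbol | Description | Defined in |
|---|---|---|
| $F_A$, $\theta$ | Rescaled yields and rule weights | Section 2.2 |
| $\pi$, $\alpha_i$ | A spine and its siblings | Section 2.2 |
| $\mathrm{Out}_A$ | Sum of the shortest contexts of $A$ | Section 2.2 |
| $\mathcal N_\pi$, $\mathcal S_A$ | Span of the neighbours; space containing $F_A^3$ | Section 2.4 |
| $h,g,r,C$ | Constants depending only on $d$ | Lemma 12, Equation 6 |
| $\rho$, $J(\rho)$ | A rival; the steps at which it differs from $\pi$ | Section 5.3 |
| $f(\rho)$ | Active positions at which $\rho$ carries a foreign nonterminal | Section 5.4 |

Table 1: Glossary for notation

### 4.1 Splitting the Distribution

**Lemma 8** *If $K_t$ is computed from the true values, then*

$$F_S^{t+3}=K_t+\sum_{A\in V_t}\mathrm{Out}_A[F_A^3].$$

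**Proof** Consider a derivation with $t+3$ leaves. An occurrence of $A\in V_t$ is at least $t$ steps below the root, and each of these steps has a sibling that yields at least one letter. So the occurrence yields at most three letters.

It yields exactly three if and only if the path to it is a spine and every sibling yields one letter. A derivation has at most one such occurrence, and the derivations that have one make up the sum over $V_t$.

In every other derivation, the topmost occurrences of members of $V_t$ yield one or two letters. All nodes outside their subtrees belong to earlier levels. These derivations make up $K_t$. ■

### 4.2 Unique Local Models

**Lemma 9** *Suppose that two local models are free over $\mathcal N_\pi$, have the same $X^2$, and have the same view of $X^3$. Then they have the same set of tuples $(\theta_i,u_i,v_i,Y_i,Z_i)$.*

**Proof** We recover the tuples from the data, starting with $X^3$.

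Arrange $X^3$ as a matrix $W$ whose rows are indexed by the middle letter. By Equation 4, $X^3$ is a positive combination of $2d^2$ product tensors. Their middle factors belong to distinct grandchildren, and their pairs of outer factors are distinct. Put $\Pi_2=\Pi\otimes\Pi$. By freeness, $W=UV^\top$, where $\Pi U$ and $\Pi_2V$ have full column rank $2d^2$. Hence

$$W=(W\Pi_2)\,(\Pi W\Pi_2)^+\,(\Pi W).\tag{5}$$

The right-hand side depends only on the view, so $X^3$ is determined.

The column space of $X^2$ is the span of the $u_i$. Let $Q$ be the projection onto its orthogonal complement. Apply $Q$ to the first position of $X^3$, and contract the third position with a vector $y$. The result is the matrix

$$\sum_i\theta_i\,(y\cdot v_i)\,QY_i .$$

By freeness its rank is $d$ times the number of $i$ with $y\cdot v_i\ne0$. The rank is therefore below $d^2$ exactly on the union of the hyperplanes $v_i^\perp$. This determines the $v_i$, since their entries sum to one.

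Contracting $X^2$ with vectors dual to the $v_i$ gives $\theta_iu_i$, and so both $\theta_i$ and $u_i$. The same dual vectors give $QY_i$, which has the same row space as $Y_i$. By symmetry we obtain the column spaces of the $Z_i$.

The sum of the row spaces of the $Y_i$ meets the sum of the column spaces of the $Z_i$ only in zero. Splitting the middle position of $X^3$ along these two sums separates $\sum_i\theta_iY_i\otimes v_i$ from $\sum_i\theta_iu_i\otimes Z_i$. Dual vectors then give each $Y_i$ and $Z_i$. ■

**Lemma 10** *If the tensors $X^3$ of two local models have different views, then the views are at least $M^{-4m-9}$ apart.*

**Proof** Let the top nonterminal of a model have $q=j/M$. Each term in an entry of $qX^3$ is a product of eight multiples of $1/M$. So the entries of $X^3$ are multiples of $1/(jM^7)$, and the difference of two such tensors has a common denominator of at most $M^9$.

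The space $\mathcal N_\pi$ has a basis of at most $m$ integer vectors $Mo_B$, each of norm at most $M$. Their Gram determinant is at most $M^{2m}$ and is a common denominator for $\Pi$. A view applies $\Pi$ at most twice. ■

### 4.3 Exact Recovery

Call the sample *good* if $\|\hat P-P\|<\tfrac12\mu M^{-4m-10}$.

**Proposition 11** *Let $G$ be any $\mu$-distinguishable grammar of degree $d$ and precision $M$. Suppose that it has depth at most $D$, expected lengths at most $L$, and at most $k$ exceptional nonterminals. If the sample is good, then the list contains $G$.*

**Proof** Follow the run that marks precisely the exceptional nonterminals and guesses their true local models. The entries of $P^1$ and $P^2$ are multiples of $M^{-5}$, so the initial values are exact. Suppose that everything held at the start of stage $t$ is exact.

If the children of a nonterminal $B$ are distinct, then their lexical vectors are independent, and $F_B^2$ has column space $\mathcal B_B$ and row space $\mathcal C_B$. This applies to every ordinary nonterminal. For a spine $\pi$ to an ordinary nonterminal it also applies to the ends of the paths of length $t'$ from $A_{t-t'}$, because $A_{t-t'}$ is not tangled. So $\mathcal S_A$ and $\mathcal N_\pi$ are computed correctly.

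By Lemma 8, $\hat R$ is within $M\|\hat P-P\|$ of $\sum_A\mathrm{Out}_A[F_A^3]$, where the sum is over the ordinary $A\in V_t$. The least squares fit is an orthogonal projection of $\hat R$ onto a subspace containing this sum, so it is no farther away. Distinguishability now gives

$$\|\mathrm{view}_\pi(X_A-F_A^3)\|<\tfrac12M^{-4m-9}.$$

The children and grandchildren of $A$ and the neighbours of $\pi$ are the ends of different paths of length at most four from $A_{t-t'}$. They are therefore distinct, and there are at most $2(2d)^4$ of them. So the true local model is free over $\mathcal N_\pi$.

By Lemma 10, the chosen model has the same view as the true one. By Lemma 9, it has the true rule weights and the true $F^1$ and $F^2$ for each child. Different nonterminals have different lexical vectors, so the merges are correct. This completes the induction.

Finally, the sum used to estimate $q_A$ equals $(1-\xi)/q_A$, where $\xi$ is the probability that $A$ yields more than $\lceil4LM\rceil$ letters. By Markov's inequality $\xi\le1/(4M)$. The reciprocal of the sum is thus within $1/(3M)$ of $q_A$, and rounding recovers $q_A$ exactly. ■

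## 5. Proof that Random Grammars are Distinguishable

Throughout this section $n$ is sufficiently large.

### 5.1 The Rule Graph

The rule graph is a uniformly random $2d$-out digraph. Addario-Berry et al. (2020) prove that, for any fixed out-degree of at least two, the largest finite distance in such a graph is $O(\log n)$ with probability $1-o(1)$. Choose $\kappa=\kappa(d)$ so that the depth is at most $D=\lceil\kappa\ln n\rceil$ with probability $1-o(1)$.

**Lemma 12** *There is an integer $h=h(d)\ge1$ such that, with probability $1-o(1)$, every set of $s\le10D$ nonterminals spans fewer than $s+h$ edges.*

**Proof** The probability of a failure with $s$ nonterminals is at most

$$\binom ns\,2^{2ds}\,(s/n)^{s+h}\le(4^de)^s\,(s/n)^h .$$

For $s\le10D$, the first factor on the right is at most $n^{\kappa'}$, where $\kappa'$ depends only on $d$. Take $h\ge\kappa'+1$ and sum over $s$. ■

We use the lemma in the following form.

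> **(S)** Take a subgraph with at most $10D$ vertices in which every vertex, with at most one exception, has an incoming edge. Then at most $h$ of its vertices have two or more incoming edges, and at most $2h$ edges enter those vertices. The same holds with outgoing edges in place of incoming ones.

We can now fix the constants:

$$g=2h+3,\qquad r=g+4h+3,\qquad C=4d\,(2h+2)^h,\qquad m_0=4C^{r+1}.\tag{6}$$

**Lemma 13** *$\mathbb E\,k(G)=O(1)$. With probability bounded away from zero, the rule graph has no undirected cycle of length at most $2g+4$, and so no tangled nonterminal.*

**Proof** Put $b=2(2d)^{g+2}$. Starting at a nonterminal, expose one at a time the at most $b$ edges on paths of length at most $g+2$. The nonterminal is tangled only if some edge hits a vertex already seen, which has probability at most $b^2/n$. Each tangled nonterminal makes at most $b$ nonterminals exceptional. So $\mathbb E\,k(G)\le b^3$.

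For each $\ell\le2g+4$ there are $O(n^\ell)$ possible undirected cycles of length $\ell$, and each is present with probability $n^{-\ell}$. The cycles that involve the choice of one given child in one given rule have total probability $O(1/n)$.

For each cycle event $E$ put $x_E=2\Pr[E]$. Then $\Pr[E]\le x_E\prod(1-x_{E'})$, where the product is over the events that share a random choice with $E$. By the Lovász Local Lemma (Alon and Spencer, 2016), no such cycle is present with probability at least $\prod_E(1-x_E)=e^{-O(1)}$. ■

### 5.2 The Lexical Vectors

**Lemma 14** *For every constant $a>0$ there is a constant $a'$ such that the following hold when $M\ge n^{a'+1}$.*

1. *With probability $1-o(1)$, the lexical vectors of any $m$ nonterminals are linearly independent.*
2. *For any fixed unit tensor $\psi$ of order $\nu\le D$, and any distinct nonterminals $B_1,\dots,B_\nu$,*

$$\Pr\big[\,|\langle\psi,\,o_{B_1}\otimes\dots\otimes o_{B_\nu}\rangle|<n^{-a'}\big]\le n^{-a}.$$

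**Proof** We first show that, for every unit vector $x$ and every $s>0$,

$$\Pr[\,|x\cdot\tilde o_A|\le s\,]\le\gamma s,\qquad\text{where }\gamma=4\beta m^{3/2}.\tag{7}$$

Pick a letter $\sigma$ with $|x_\sigma|\ge m^{-1/2}$. We may assume that $s\le|x_\sigma|/2$, since otherwise $\gamma s\ge1$. A uniform point of the simplex can be written as $\lambda e_\sigma+(1-\lambda)y$. Here $y$ lies on the opposite face, and $\lambda$ is independent of $y$ with density at most $m$.

Given $y$, the inner product with $x$ is affine in $\lambda$ and equals $x_\sigma$ at $\lambda=1$. If it comes within $s$ of zero, its slope has magnitude at least $|x_\sigma|/2$. It is then within $s$ of zero on an interval of length at most $4s\sqrt m$. This proves Equation 7.

For the first claim, condition on $m-1$ of the vectors and let $x$ be a unit normal to their span. The remaining vector $o_A$ lies in that span only if $|x\cdot\tilde o_A|\le2m/M$. A union bound gives a failure probability of $O(n^m/M)$, which is $o(1)$ if $a'\ge m$.

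For the second claim, integrating Equation 7 gives $\mathbb E|x\cdot\tilde o_A|^{-1/2}\le2\sqrt\gamma$. Regard a tensor $T$ as a matrix with $m$ rows, and let $x$ be its top left singular vector. Contracting the first position of $T$ with $\tilde o_A$ leaves a tensor of norm at least $m^{-1/2}\|T\|\,|x\cdot\tilde o_A|$. Contracting the positions one at a time therefore gives

$$\mathbb E\,|\langle\psi,\tilde o_{B_1}\otimes\dots\otimes\tilde o_{B_\nu}\rangle|^{-1/2}\le\big(2\sqrt\gamma\,m^{1/4}\big)^{\nu}=n^{O(1)}.$$

By Markov's inequality, for a large enough $a'$ this inner product has magnitude at least $2n^{-a'}$ with probability $1-n^{-a}$. Rounding the vectors changes it by at most $2mD/M\le n^{-a'}$. ■

### 5.3 Counting Rivals

Fix a rule graph that has depth at most $D$ and satisfies Lemma 12. Fix also a spine $\pi$ to an ordinary $A\in V_t$.

A *rival* $\rho$ is a spine of length $t$ followed by one more edge. The $i$th edge of a rival, like the $i$th edge of $\pi$, starts in $V_{i-1}$. The $t+1$ siblings of a rival fill all but two of the $t+3$ positions. We say that $\rho$ *carries* each sibling at its position, and that the other two positions are *blank*.

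A tensor has *pattern* $\rho$ if it has the factor $o_B$ wherever $\rho$ carries $B$, and an arbitrary matrix on the blanks. Let $\pi'$ be a spine to $B\in V_t$ and let $X_B\in\mathcal S_B$. By the definition of $\mathcal S_B$, the tensor $\pi'[X_B]$ is a sum of tensors whose patterns are the $2d$ rivals extending $\pi'$.

Let $J(\rho)$ consist of $t+1$ and all the steps $i\le t$ at which $\rho$ and $\pi$ use different edges.

**Lemma 15** *For every $s\ge1$, at most $C^s$ rivals have $|J(\rho)|\le s$.*

**Proof** Divide $J(\rho)$ into maximal intervals. Each interval other than the last is a *detour*: the rival leaves $\pi$ and then rejoins it. Each detour ends at a different vertex with two incoming edges in $\pi\cup\rho$. By (S) there are at most $h$ detours.

Let $\Lambda$ be the set of steps at which some rival starts a detour of length at most $s$. We claim that $|\Lambda|\le h2^s$. This is clear if $t\le2^s$. Otherwise $s<\log_2D$, and we show that $|\Lambda|\le h$. If not, take $h+1$ such detours with different starting steps. Their union with $\pi$ has at most $10D$ vertices. Every vertex except $A$ has an outgoing edge, and $h+1$ vertices have at least two. This contradicts (S).

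A rival is determined by the starting steps of its detours, the lengths of its intervals, and the edges that it takes at the steps in $J(\rho)$. The number of possibilities is at most

$$(h2^s+1)^h\cdot2^s\cdot(2d)^s\le C^s.\qquad■$$

Call a rival *near* if $|J(\rho)|\le r$. There are at most $C^r$ near rivals.

### 5.4 A Test that Isolates the Spine

We construct a linear functional on the context positions of $\pi$ that annihilates almost all patterns.

Let $\Gamma_\pi$ consist of the edges of $\pi$ and of the near rivals, together with their partners. It has at most $1+2t+2rC^r\le10D$ vertices, so (S) applies to it. We divide the context positions into three kinds.

- The position of $\alpha_i$ is *low* if $i>t-g$.
- It is *active* if $i\le t-g$ and $\alpha_i$ has only one incoming edge in $\Gamma_\pi$.
- Otherwise it is *idle*. By (S), at most $2h$ positions are idle.

The siblings at the active positions are distinct. We call them the *active nonterminals*, and call every other nonterminal *foreign*. Let $f(\rho)$ be the number of active positions at which $\rho$ carries a foreign nonterminal.

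**Lemma 16** *$f(\rho)\ge|J(\rho)|-r$.*

**Proof** Consider the edges that lead to the siblings of $\rho$ at the steps in $J(\rho)$. None of them is a partner of an edge of $\pi$. So if one of them ends at an active nonterminal, that nonterminal has two incoming edges in the union of $\pi$, $\rho$ and their partners. By (S) this happens at most $2h$ times.

Thus $\rho$ carries foreign nonterminals at $|J(\rho)|-2h$ or more positions. At most $g+2h+3$ positions are low, idle or in the hole. ■

Let $\nu$ be the number of active positions. For each rival $\rho$ define a subspace $U_\rho$ of $(\mathbb R^m)^{\otimes\nu}$ as a tensor product over the active positions. The factor is the line through $o_B$ where $\rho$ carries a foreign $B$, and is all of $\mathbb R^m$ elsewhere. Then $\dim U_\rho=m^{\nu-f(\rho)}$. By Lemmas 15 and 16, and since $m\ge4C^{r+1}$,

$$\sum_{\rho:\,f(\rho)\ge1}\dim U_\rho\ \le\ m^\nu\sum_{f\ge1}C^{f+r}m^{-f}\ \le\ m^\nu/3 .\tag{8}$$

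So there is a unit tensor $\psi$ orthogonal to every $U_\rho$ with $f(\rho)\ge1$. If $\nu=0$ we take $\psi=1$.

These subspaces involve only the lexical vectors of foreign nonterminals, and we choose $\psi$ as a function of those vectors alone. It is then independent of the lexical vectors of the active nonterminals. Let $\omega$ be the inner product of $\psi$ with the tensor product of the active lexical vectors, taken in order of position.

There are at most $2(2d)^D=n^{O(1)}$ spines. By Lemma 14 and a union bound, the following hold with probability $1-o(1)$, for a suitable constant $a'$ and all $M\ge n^{a'+1}$:

- $|\omega|\ge n^{-a'}$ for every spine to an ordinary nonterminal;
- the lexical vectors of any $m$ nonterminals are independent.

Assume both. For the low position of $\alpha_i$, choose the shortest vector $x_i$ that satisfies $x_i\cdot o_{\alpha_i}=1$, and satisfies $x_i\cdot o_B=0$ for each $B\neq\alpha_i$ that a near rival carries there. These conditions involve at most $C^r+1\le m$ independent vectors. The vectors have norm at most one and Gram determinant at least $M^{-2m}$, so $\|x_i\|\le M^m$.

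The *test* $T$ maps tensors of order $t+3$ to tensors of order three. It contracts the active positions with $\psi$, the low positions with the $x_i$, and each idle position with the all-ones vector. Thus

$$T(\pi[X])=\omega X,\qquad\|T\|\le M^{gm}m^h .\tag{9}$$

### 5.5 Rivals that Survive the Test

The test annihilates every tensor of pattern $\rho$ in either of two cases:

- $f(\rho)\ge1$; or
- $\rho$ is near and carries, at the low position of some $\alpha_i$, a nonterminal other than $\alpha_i$.

Call the remaining rivals *survivors*. By Lemma 16 every survivor is near.

Say that $\rho$ is *aligned at $i$* if, after $i$ steps, it is at $A_i$ and has produced as many left siblings as $\pi$ has.

**Lemma 17** *Let $\rho$ be a survivor that extends the spine $\pi'$.*

1. *If $\rho$ is aligned at $t$, then $T(\pi'[X])=\omega X$ for all $X$.*
2. *Otherwise $T$ maps every tensor of pattern $\rho$ into the space in Equation 2.*

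**Proof** Suppose first that $\rho$ is aligned at $t$. Then $\pi'$ has the same hole as $\pi$, and it agrees with $\pi$ at the low positions. Since $f(\rho)=0$, it carries an active nonterminal at every active position.

The edges of $\rho$ and their partners lie in $\Gamma_\pi$, where each active nonterminal has only one incoming edge. So $\rho$ carries each active nonterminal at most once, and produces it at the same step and on the same side as $\pi$ does. Steps and sides determine the left-to-right order of siblings. Hence the $\nu$ active positions carry the $\nu$ active nonterminals in their original order.

The idle positions contribute a factor of one, because lexical vectors sum to one. This proves the first claim.

For the second claim, let $i<t$ be the last step at which $\rho$ is aligned. Such a step exists, since every rival is aligned at $0$.

We show that $i\ge t-g$. This is clear if $t\le g$. Otherwise at most two of the $g$ low positions are blank, so $\rho$ carries the same nonterminal as $\pi$ at $2h+1$ or more of them. By (S), one of these nonterminals has a single incoming edge in $\Gamma_\pi$. The two paths therefore take the same edge at that step. They also place its sibling at the same position, so they have produced equally many left siblings. Thus $\rho$ is aligned at a step later than $t-g$.

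Put $j=t-i$, so that $1\le j\le g$. The first $i$ siblings of either path leave the same window of $j+3$ positions unfilled. The window consists of the hole and $j$ low positions.

By the choice of $i$, the two paths leave $A_i$ by different edges. Since $A$ is ordinary, $A_i$ is not tangled. So the last $j+1$ siblings of $\rho$ all differ from $\alpha_{i+1},\dots,\alpha_t$. Because $\rho$ survives, none of them is at a low position. All of them therefore lie in the hole, which forces $j\le2$.

The sibling $\alpha_{i+1}$ occupies one end of the window, say the right end. Then $\rho$ has no right sibling in the window, since the first one would occupy that position. So its $j+1\ge2$ remaining siblings fill the left end of the window, and the hole begins there.

The first two of these siblings are the ends of paths of length one and two from $A_{t-j}$, and neither is a child of $A$. They are therefore neighbours of $\pi$, and $T$ maps the pattern into $\mathcal N_\pi\otimes\mathcal N_\pi\otimes\mathbb R^m$. If $\alpha_{i+1}$ occupies the left end, the mirror argument gives $\mathbb R^m\otimes\mathcal N_\pi\otimes\mathcal N_\pi$. ■

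**Proposition 18** *Let $m\ge m_0$. There is a constant $c$ such that, if $M\ge n^c$, then with probability $1-o(1)$ a random grammar has depth at most $D$ and is $M^{-c}$-distinguishable for every choice of the adversary.*

**Proof** The events assumed above have probability $1-o(1)$ and do not involve the adversary. The first condition of Definition 4 holds because $m\ge2(2d)^4$.

For the second condition, let $R=\sum_B\mathrm{Out}_B[X_B]$. Consider a spine to $A$ with the same hole as $\pi$. Its extensions agree on the context positions and have the same set $J$, so either all of them survive or none does. The extensions of $\pi$ itself survive. The view vanishes on the space in Equation 2, so Lemma 17 gives

$$\mathrm{view}_\pi(TR)=\Theta\,\omega\;\mathrm{view}_\pi(X_A).$$

Here $\Theta$ is the sum of $\theta(\pi')$ over the surviving spines to $A$ that have the same hole as $\pi$. All weights are positive, so $\Theta\ge\theta(\pi)\ge p_{\min}^{3D}$. By Equation 9,

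$$\|R\|\ \ge\ p_{\min}^{3D}\,n^{-a'}M^{-gm}m^{-h}\,\|\mathrm{view}_\pi(X_A)\| .$$

Since $D=O(\log n)$, the coefficient is at least $M^{-c}$ for a large enough constant $c$. ■

## 6. Bounding the Probability of an Error

### 6.1 Good Samples

We have $\mathbb E\|\hat P-P\|^2\le1/N$. Changing one string changes $\|\hat P-P\|$ by at most $\sqrt2/N$. By the bounded differences inequality, with probability at least $1-\delta/2$,

$$\|\hat P-P\|\le\frac{1+\sqrt{\ln(2/\delta)}}{\sqrt N}.$$

By Equation 3 the sample is then good. Propositions 11 and 18 show that the list contains $G$. If $k=0$ there is only one run, so $G$ is the only member of the list.

### 6.2 Selection Errors

Let $H$ be a listed grammar. Every string $w$ has a derivation in $H$, and this has probability at least $M^{-3|w|}$. Thus $0\le-\ln H(w)\le3|w|\ln M$.

To bound the second moment of $|w|$ under the target, count the ordered pairs of leaves of a derivation by their lowest common ancestor. The expected number of binary nodes is at most $L-1$, and the two subtrees of a node are independent given its rule. Hence

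$$\mathbb E|w|^2\le L+2L^2(L-1)\le2L^3 .$$

So $-\ln H(w)$ has variance at most $18L^3\ln^2M$.

Suppose that the list has $\ell$ members. The median of means estimator, applied to

$$O\big(L^3\varepsilon^{-2}\ln^2M\,\ln(2\ell/\delta)\big)$$

fresh strings, estimates all their cross-entropies to within $\varepsilon/2$ with probability $1-\delta/2$. The target is on the list, so the cross-entropy of the selected grammar exceeds the entropy of $P$ by at most $\varepsilon$. That is, $D_{KL}(P\|H)\le\varepsilon$.

### 6.3 Complexity

A run is specified by at most $k$ pairs, each consisting of a node and a local model. There are therefore $M^{O(k)}$ runs, which also bounds the length of the list.

Within a run, every tensor has at most $m^{D+3}=n^{O(1)}$ entries, and there are $n^{O(1)}$ spines and $M^{O(1)}$ local models. Each stage consists of dynamic programming, linear algebra and enumeration. It passes on only values taken from local models, so all numbers are rationals of polynomial length.

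Estimating the probabilities takes time polynomial in $L$ and $M$. The bound on expected lengths is checked by a linear program, and $H(w)$ is computed by the inside algorithm. Together with Lemma 13, this proves Theorem 6. ■

## 7. Conclusion

Growing a hypothesis from the start symbol and merging its nodes does not require determinism, unambiguity, or a word for each nonterminal. For random sparse PCFGs over a large enough fixed alphabet, a linear test takes the place of the subsample that determinism provides. The test exists because the number of competing derivations grows more slowly than the dimension of the space in which they differ (Equation 8). The randomness of the rule graph is used only for its logarithmic depth and for Lemmas 12 and 13. The argument therefore also covers any fixed family of rule graphs that has logarithmic depth, the sparsity of Lemma 12, and boundedly many exceptional nonterminals.

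The result has clear limits. The constant $m_0$ and the exponents are large, so the algorithm is not practical as it stands. Every nonterminal must be able to yield a single letter. Finite precision is what prevents errors from accumulating across levels, and we have not proved a polynomial bound for arbitrary real probabilities. Short cycles are handled by guessing, which is why the degree in Corollary 7 depends on $\eta$. The most interesting question left open is how small the alphabet can be for a given $d$.

## Appendix A.

We show that exact recovery can be impossible when there is a tangled nonterminal.

Suppose that $A$ has two rules $A\to BC$ and $A\to B'C$ of equal probability, where $A,B,B'$ and $C$ are distinct. Suppose also that $B$ and $B'$ differ from $S$, occur on no other right-hand side, have different sets of children, and satisfy $q_B=q_{B'}$. The two edges from $A$ to $C$ form a cycle of length two.

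Now exchange $o_B$ and $o_{B'}$. The equations for the yields involve $B$ and $B'$ on their right-hand sides only through $P_B+P_{B'}$. By induction on length, this sum is unchanged, and so is the distribution of every other nonterminal. The two grammars therefore generate the same distribution.

If the lexical vectors are distinct, a renaming from one grammar to the other would have to swap $B$ with $B'$ and fix all the other nonterminals. This does not preserve the binary rules. So the two grammars are different, and no sample can tell them apart. ■
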